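# WEAK LIMITS OF RANDOM WALK ALGORITHMS ON PRODUCT TARGETS UNDER ARBITRARY SYMMETRIC INVARIANT ACCEPTANCE RULES

Claude

*Autonomous unpublished manuscript*

We study algorithms which start in equilibrium and accept or reject Gaussian random walk proposals, with variance inversely proportional to the dimension. The target is a product of $n$ copies of a positive continuous density on $\mathbb R^d$ with finite Fisher information. Roberts, Gelman and Gilks obtained a Langevin limit for the Metropolis rule. We assume only that the acceptance rule preserves the target and is symmetric in the $n$ components. Every weak limit of a component is then a mixture of diffusions whose drift is a Langevin term plus a divergence-free term, subject to an explicit $L^2$ bound. Conversely, each diffusion obeying the bound is the limit for some such rules.

For $d=1$ the extra term vanishes, so the Langevin limit holds, up to an independent time change, without the Metropolis formula or detailed balance. Grouping the coordinates of the same target in pairs produces nonreversible limits. For suitable smooth targets, these estimate the mean more efficiently than the optimally scaled Metropolis limit by an arbitrarily large factor. Efficiency is counted per proposal, and we do not bound the cost of evaluating the rules.

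*AMS subject classifications.* Primary 60F05; secondary 60J22, 65C05.
*Key words and phrases.* Metropolis algorithm, weak convergence, optimal scaling, nonreversible diffusion, global balance.

## 1. Introduction.

A random walk algorithm has two ingredients, a proposal and a rule for accepting it. Roberts, Gelman and Gilks (1997) took the Metropolis rule, a smooth product target on $\mathbb R^n$ and proposal variance about $l^2/n$. Their Theorem 1.1 says that one coordinate, speeded up by $n$, converges to a Langevin diffusion of speed $2l^2\Phi(-l\sqrt I/2)$, where $I$ is the Fisher information of a coordinate. The best speed is $1.33/I$, at acceptance rate $0.234$.

Later work has weakened the smoothness assumptions [Durmus, Le Corff, Moulines and Roberts (2017), Zanella, Bédard and Kendall (2017)] and removed stationarity [Jourdain, Lelièvre and Miasojedow (2015)]. It has also treated other targets [Bédard (2007), Mattingly, Pillai and Stuart (2012), Negrea (2019), Yang, Roberts and Rosenthal (2020)] and general Metropolis–Hastings proposals [Dobson, Sanz-Serna and Zygalakis (2026)].

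The result closest to ours is that of Agrawal, Vats, Łatuszyński and Roberts (2023). They allow any acceptance probability which satisfies detailed balance and is a Lipschitz function of the log density ratio. No such rule improves on Metropolis [Peskun (1973)]. However, invariance of the target does not require detailed balance [Suwa and Todo (2010), Bierkens (2016)]. In this paper we drop detailed balance, together with all assumptions on the form or regularity of the rule, and determine which diffusions can arise.

Fix $d\ge1$, put $N=nd$, and let

$$\pi_n(\mathbf x)=\prod_{i=1}^n f(x_i),\qquad \mathbf x=(x_1,\dots,x_n)\in(\mathbb R^d)^n. \tag{1.1}$$

We call the $x_i$ *components*. Our standing assumption is

(A) the density $f$ is positive and continuous, and $\sqrt f\in H^1(\mathbb R^d)$.

For a vector field $v$ write $\|v\|_f^2=d^{-1}\int|v|^2f$. Put $\rho=\nabla\log f$ and $I=\|\rho\|_f^2\in(0,\infty)$.

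Fix $l>0$ and let $\sigma^2=l^2/N$. A *rule* is a Borel function $\alpha:\mathbb R^N\times\mathbb R^N\to[0,1]$. From $\mathbf x$, one proposes $\mathbf y=\mathbf x+\sigma\mathbf Z$, with $\mathbf Z$ standard normal, and moves there with probability $\alpha(\mathbf x,\mathbf y)$. The rule is *invariant* if this step preserves $\pi_n$. It is *symmetric* if $\alpha$ is unchanged when the same permutation is applied to the components of $\mathbf x$ and of $\mathbf y$.

An *algorithm* is a chain $(\mathbf X_m)$ with $\mathbf X_0\sim\pi_n$ whose step from $\mathbf X_m$ uses a symmetric invariant rule $\alpha_{n,m}$. It is *homogeneous* if the rule does not depend on $m$. When $Nt$ is an integer, set

$$U^{n,i}_t=X_{Nt,i},\qquad C^n_t=\sigma^2\,\#\{\text{acceptances in the first }Nt\text{ steps}\},$$

and interpolate linearly. Write $U^n=U^{n,1}$, and let $Q^n=n^{-1}\sum_i\delta_{U^{n,i}}$ be the empirical law of the paths. Path spaces carry the topology of locally uniform convergence, and $\Rightarrow$ denotes weak convergence.

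Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Put $J(a)=\varphi(\Phi^{-1}(a))$, a concave function with $J(0)=J(1)=0$. Call a pair $(a,b)\in[0,1]\times L^2(f;\mathbb R^d)$ *admissible* if

$$b=\tfrac12l^2a\,\rho+\gamma,\qquad \operatorname{div}(f\gamma)=0,\qquad \|b\|_f\le lJ(a), \tag{1.2}$$

the divergence being taken in the sense of distributions. An *admissible path* is a measurable family $(a_t,b_t)_{t\ge0}$ of admissible pairs. We write $P_{a,b}$ for the law of a weak solution of

$$dU_t=l\sqrt{a_t}\,dB_t+b_t(U_t)\,dt,\qquad U_t\sim f\ \text{ for all }t. \tag{1.3}$$

This law is unique by Proposition 2.1. Its existence is part of Theorem 1.2.

**THEOREM 1.1.** *Assume* (A). *For any sequence of algorithms, the sequence $(Q^n,C^n)$ is tight. If $(Q,C)$ is its limit along a subsequence, then almost surely there is an admissible path such that*

$$Q=P_{a,b},\qquad C_t=l^2\int_0^ta_s\,ds.$$

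*Along that subsequence, the law of $(U^{n,1},\dots,U^{n,k})$ converges to $\mathbb E[Q^{\otimes k}]$ for each $k$.*

**THEOREM 1.2.** *Assume* (A). *For every admissible path, $P_{a,b}$ exists, and there are algorithms for which $Q^n\to P_{a,b}$ and $C^n_t\to l^2\int_0^ta_s\,ds$ in probability. If the path is constant, the algorithms can be taken homogeneous.*

The first consequence concerns scalar components. Let $V$ be the stationary solution of $dV_t=dB_t+\frac12\rho(V_t)\,dt$.

**COROLLARY 1.3.** *Assume* (A) *with $d=1$, and take any sequence of algorithms.*

(i) *Along any subsequence on which $C^n\Rightarrow C$, we have $(U^n,C^n)\Rightarrow(V\circ C,C)$, with $V$ independent of $C$.*

(ii) *If the rules have the form $g(\pi_n(\mathbf y)/\pi_n(\mathbf x))$ for a fixed continuous $g$, then $U^n\Rightarrow(V_{ht})_{t\ge0}$, where*

$$h=l^2\,\mathbb E\,g\big(\exp(l\sqrt I\,H-l^2I/2)\big),\qquad H\sim N(0,1).$$

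The choice $g(r)=1\wedge r$ gives $h=2l^2\Phi(-l\sqrt I/2)$. Thus (ii) contains the theorems of Roberts, Gelman and Gilks and of Agrawal et al. (Their divisor $n-1$ only replaces $l$ by a sequence tending to $l$, which does not affect the proof.) Part (i) shows that the Langevin form of the limit follows from invariance and symmetry alone. The rule affects only the clock.

Next we optimize over $l$. The function $J(a)^2/a$ has a unique maximizer $\hat a\approx0.270$, and we put

$$\kappa=J(\hat a)^2/\hat a\approx0.405 .$$

**COROLLARY 1.4.** *Assume* (A). *Let $h>0$ and $b\in L^2(f;\mathbb R^d)$, and let $U$ solve $dU_t=\sqrt h\,dB_t+b(U_t)\,dt$ with $U_t\sim f$ for all $t$. Put $\gamma=b-h\rho/2$. Then $U^n\Rightarrow U$ for some $l$ and some sequence of algorithms if and only if*

$$\tfrac14h^2I+\|\gamma\|_f^2\le\kappa h. \tag{1.4}$$

*Every such $U$ can be obtained with limiting acceptance rate $\hat a$. If equality holds in* (1.4), *no other rate is possible.*

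The one-parameter family of Metropolis limits is therefore replaced by an ellipsoid, which is infinite dimensional when $d\ge2$. On its axis $\gamma=0$ the speed is at most $4\kappa/I$, so only a bounded factor can be gained there. Off the axis the gain is unbounded, even for the targets of the original theorem.

To state this, let $f_0$ be a positive $C^2$ density on $\mathbb R$ with mean $0$, variance $1$ and finite Fisher information $I$. Its Stein kernel is $\tau(x)=f_0(x)^{-1}\int_x^\infty yf_0(y)\,dy$. For even $N$, the target $f_0^{\otimes N}$ has the form (1.1) both with $d=1$ and with $d=2$. The proposal and the unit of time are the same in both descriptions. We compare limits by the integrated autocorrelation time of the mean,

$$\mathcal T(U)=\limsup_{T\to\infty}\frac1{Td}\,\mathbb E\Big|\int_0^TU_t\,dt\Big|^2 .$$

**COROLLARY 1.5.** *Suppose that $\inf\tau>0$ and that $\Theta=\mathbb E_{f_0}[\tau^2]\,\mathbb E_{f_0}[\tau^{-2}]$ is finite.*

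(i) *With $d=1$, every weak limit point $U$ of $U^n$, for any $l$ and any algorithms, has $\mathcal T(U)\ge I/\kappa$. This includes the Metropolis algorithm.*

(ii) *With $d=2$, for each $\delta\in(0,1)$ there are a scale $l$ and homogeneous algorithms with $U^n\Rightarrow U$ and $\mathcal T(U)\le\Theta/\{(1-\delta)\kappa\}$.*

The roughness $I$, which governs the classical theory, is absent from the second bound. For example, take a density proportional to $\exp(-x^2/2+\cos\omega x)$. It is even and within a factor $e^{2}$ of $\varphi$, and its Stein kernel and variance lie in $[e^{-2},e^2]$. After rescaling to unit variance, $\Theta\le e^8$, while $I$ grows like $\omega^2$. Each of these densities satisfies the hypotheses of Roberts, Gelman and Gilks.

Several of the ideas used below have a history. Divergence-free drifts are known to improve Langevin diffusions [Hwang, Hwang-Ma and Sheu (2005), Duncan, Lelièvre and Pavliotis (2016)]. Ottobre, Pillai and Spiliopoulos (2020) put such a drift into the proposal, whereas here it is produced entirely by rejections. An $L^2$ constraint on the drift also appears in Fiedler, Jackson, Lacker and Niles-Weed (2026), where Gaussian steps are given signs and no measure has to be preserved. The numbers $\hat a$ and $\kappa/2$ are the optimal success and progress rates of Rechenberg's (1973) evolution strategy. We use empirical laws as in Sznitman (1991) and Jourdain et al. (2015), and we build invariant flows from closed loops, a classical device [Kalpazidou (1995)].

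To our knowledge the two main steps are new. Lemmas 2.3 and 2.4 show that a symmetric rule, however irregular, cannot make the limiting drift of a component depend on its own past. Proposition 3.4 achieves exact invariance in each dimension at no asymptotic cost.

## 2. Proof of Theorem 1.1.

We first settle uniqueness.

**PROPOSITION 2.1.** *For an admissible path, all weak solutions of* (1.3) *have the same law.*

PROOF. Put $h_t=l^2a_t$. Since $J(a)\le\sqrt a$, we have $\|b_t\|_f^2\le h_t$. In particular $b_t=0$ when $h_t=0$. The deterministic time change by $\int_0^th_s\,ds$ turns (1.3) into an equation with unit diffusion matrix and drift $b/h$. Up to the image of time $T$, the integral of the squared drift has expectation

$$d\int_0^T\mathbf 1\{h_t>0\}\,\|b_t\|_f^2\,h_t^{-1}\,dt\le dT.$$

For equations with unit diffusion matrix, solutions with the same initial law and almost surely square integrable drift have the same law [Karatzas and Shreve (1991), Proposition 5.3.10]. □

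On $\mathbb R^N$ write $\|\mathbf x\|^2=|\mathbf x|^2/N$. For a rule $\alpha$ define

$$a_\alpha(\mathbf x)=\mathbb E\,\alpha(\mathbf x,\mathbf x+\sigma\mathbf Z),\qquad \mathbf b_\alpha(\mathbf x)=N\sigma\,\mathbb E[\mathbf Z\,\alpha(\mathbf x,\mathbf x+\sigma\mathbf Z)].$$

Then $\|\mathbf b_\alpha\|=l\sup_{|\mathbf e|=1}\mathbb E[(\mathbf e\cdot\mathbf Z)\alpha]$. For a given value of $\mathbb E\alpha$, the last expectation is largest when $\alpha$ is the indicator of a half-space $\{\mathbf e\cdot\mathbf Z>c\}$. Hence

$$\|\mathbf b_\alpha(\mathbf x)\|\le lJ(a_\alpha(\mathbf x))\le l\,a_\alpha(\mathbf x)^{1/2}. \tag{2.1}$$

If $\alpha$ is symmetric, then $\mathbf b_\alpha$ is *equivariant*, meaning that it commutes with permutations of the components.

Write $\mathbf X_{m+1}=\mathbf X_m+\sigma A_{m+1}\mathbf Z_{m+1}$, where $A_{m+1}$ indicates acceptance, and let $\mathcal F_m$ be the history up to step $m$. Let $\mathsf a_m$ and $\mathbf b_m$ be the values of $a_\alpha$ and $\mathbf b_\alpha$ at $\mathbf X_m$, for $\alpha=\alpha_{n,m}$. Put

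$$\mathbf D_m=N^{-1}\sum_{j<m}\mathbf b_j,\qquad \mathbf M_m=\mathbf X_m-\mathbf X_0-\mathbf D_m,$$

so that $\mathbf M$ is a martingale. Let $\bar Q^n$ be the empirical law of the $n$ interpolated paths $t\mapsto(X_{Nt,i},D_{Nt,i})$. Denote the coordinate process on this path space by $(u,D)$, and put $M=u-u_0-D$.

**LEMMA 2.2.** *The sequence $(\bar Q^n,C^n)$ is tight. Almost surely, a limit point $(\bar Q,C)$ has the following properties.*

(i) *Under $\bar Q$, $u_t\sim f$ for all $t$.*

(ii) *$C_t=l^2\int_0^ta_s\,ds$ with $0\le a_s\le1$. Under $\bar Q$, $M$ is a continuous martingale with covariation $C_t\,\mathrm{Id}$.*

(iii) *Under $\bar Q$, $D_t=\int_0^t\beta_s\,ds$, where $E_{\bar Q}|\beta_t|^2\le d\,l^2J(a_t)^2$ for almost every $t$.*

PROOF. The components are exchangeable, so (2.1) gives

$$\mathbb E|D_{m',1}-D_{m,1}|^2\le dl^2(m'-m)^2/N^2.$$

By Burkholder's inequality, $\mathbb E|M_{m',1}-M_{m,1}|^4=O((m'-m)^2/N^2)$. Kolmogorov's criterion shows that the mean measures $\mathbb E\bar Q^n$ are tight, and hence so are the $\bar Q^n$ [Sznitman (1991), Proposition 2.2]. The functions $C^n$ are nondecreasing and $l^2$-Lipschitz. This proves tightness and the first part of (ii).

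Since $\mathbf X_m\sim\pi_n$, the law of large numbers gives (i) for rational $t$. Continuity of paths gives it for all $t$.

For (ii), let $F\in C_c^\infty(\mathbb R^d)$. Let $w$ be a bounded continuous function of the path up to time $s$, with value $w_i$ on the $i$th path. For $m\ge Ns$, expand the increment of $n^{-1}\sum_iw_iF(M_{m,i})$ by Taylor's formula.

The first-order term is $\sigma A_{m+1}n^{-1}\sum_iw_i\nabla F(M_{m,i})\cdot Z_{m+1,i}$ minus its conditional mean. It is a martingale difference with variance $O(N^{-2})$. The remainder is $O(N^{-3/2})$ in $L^1$. In the second-order term, (2.1) lets us replace the increment of $M_{m,i}$ by $\sigma A_{m+1}Z_{m+1,i}$. Independence of the $Z_{m+1,i}$ then lets us replace $Z_{m+1,i}Z_{m+1,i}^{\mathsf T}$ by $\mathrm{Id}$. Each replacement costs $O(N^{-3/2})$ in $L^1$. Summing over $O(N)$ steps gives

$$E_{\bar Q^n}\Big[w\Big(F(M_t)-F(M_s)-\frac12\int_s^t\Delta F(M_r)\,dC^n_r\Big)\Big]\to0\quad\text{in }L^1 .$$

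The left side is a continuous function of $(\bar Q^n,C^n)$, so its value at $(\bar Q,C)$ is almost surely zero. Countably many choices of $(F,w,s,t)$ determine this martingale problem, and (ii) follows.

Finally, $C^n_t-\sigma^2\sum_{m<Nt}\mathsf a_m\to0$ in $L^2$. By (2.1) and concavity,

$$\|\mathbf D_{m'}-\mathbf D_m\|\le l\,\frac{m'-m}N\,J\Big(\frac1{m'-m}\sum_{m\le j<m'}\mathsf a_j\Big).$$

Lower semicontinuity gives, almost surely for all $s<t$,

$$\big(E_{\bar Q}|D_t-D_s|^2\big)^{1/2}\le\sqrt d\,l\,(t-s)\,J\Big(\frac{C_t-C_s}{l^2(t-s)}\Big).$$

Thus $t\mapsto D_t$ is Lipschitz into $L^2(\bar Q)$, and differentiation gives (iii). □

It remains to show that $\beta_t$ is a function of $u_t$. Partition $\mathbb R^d$ into the half-open cubes of the grid $\eta\mathbb Z^d$, which we call *cells*. For $\mathbf w,\mathbf y\in\mathbb R^N$, let $\bar{\mathbf w}(\mathbf y)$ be the vector whose $i$th component is the average of $w_j$ over those $j$ for which $y_j$ lies in the same cell as $y_i$. For fixed $\mathbf y$, this is an orthogonal projection of $\mathbf w$. Put

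$$\chi(r)=\tfrac12\log\mathbb E\exp(r|H|+r^2/2),\qquad H\sim N(0,1).$$

This function is increasing, and $\chi(r)\to0$ as $r\downarrow0$.

**LEMMA 2.3.** *Let $\mathbf r:\mathbb R^N\to\mathbb R^N$ be Borel and equivariant, with $\|\mathbf r\|\le1$. Let $\mathbf w\in[-1,1]^N$ and $\mathbf Y\sim N(\mathbf x,s^2\mathrm{Id})$. Then, for all real $\theta$,*

$$\mathbb E\exp\{\theta\,(\mathbf w-\bar{\mathbf w}(\mathbf Y))\cdot\mathbf r(\mathbf Y)\}\le\exp\{N(\chi(\eta/s)+2d\theta^2)\}.$$

PROOF. Let $p$ be the density of $\mathbf Y$, and let $\bar p$ be obtained by averaging $p$ over each cube of the grid $\eta\mathbb Z^N$. We have $\varphi(z')\ge\varphi(z)e^{-r|z|-r^2/2}$ whenever $|z'-z|\le r$. Applied in each coordinate, this gives $\int p^2/\bar p\le e^{2N\chi(\eta/s)}$. By the Cauchy–Schwarz inequality it is enough to prove that

$$\int\exp\{2\theta(\mathbf w-\bar{\mathbf w}(\mathbf y))\cdot\mathbf r(\mathbf y)\}\,\bar p(\mathbf y)\,d\mathbf y\le e^{4d\theta^2N}. \tag{2.2}$$

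Fix a cube of $\eta\mathbb Z^N$. On it, $\bar p$ and $\bar{\mathbf w}$ are constant. Permutations of components which share a cell map the cube to itself, so we may average the integrand over these permutations. By equivariance, the average at $\mathbf y$ is $\mathbb E\exp\{2\theta\,\boldsymbol\zeta\cdot\mathbf r(\mathbf y)\}$, where $\boldsymbol\zeta$ is obtained by shuffling the components of $\mathbf w-\bar{\mathbf w}$ uniformly within cells.

Fix a coordinate $q\le d$. The variables $\zeta_{i,q}$, $i\le n$, are centred, and each lies in an interval of length 2. They form a union of independent permutation distributions, so they are negatively associated, as are their negatives. Consequently, the expectation of a product of positive increasing functions of the separate variables is at most the product of the expectations [Joag-Dev and Proschan (1983)]. With Hoeffding's lemma, this gives

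$$\mathbb E\exp\Big\{\sum_it_i\zeta_{i,q}\Big\}\le\exp\Big\{\frac12\sum_it_i^2\Big\}$$

whenever the $t_i$ have a common sign. Split $\boldsymbol\zeta\cdot\mathbf r$ into $2d$ sums, according to $q$ and the sign of $r_{i,q}$. Hölder's inequality then gives $\mathbb E e^{2\theta\boldsymbol\zeta\cdot\mathbf r}\le e^{4d\theta^2|\mathbf r|^2}$, which proves (2.2). □

The chain is not Gaussian. However, over $\varepsilon N$ steps it can only choose among $2^{\varepsilon N}$ Gaussian vectors.

**LEMMA 2.4.** *There is a constant $K=K(d,l)$ with the following property. Let $0<\varepsilon<1$, $\chi(\eta/(l\varepsilon))\le\varepsilon$ and $N\ge\varepsilon^{-2}$. For any $m_0$ and any $\mathcal F_{m_0}$-measurable $\mathbf w\in[-1,1]^N$, the variables $T_m=N^{-1}(\mathbf w-\bar{\mathbf w}(\mathbf X_m))\cdot\mathbf b_m$ satisfy*

$$\frac1N\sum_{m_0\le m<m_0+[\varepsilon N]}\mathbb E|T_m|\le K\varepsilon^{3/2}.$$

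PROOF. Let $E_m$ be the event that at least $\varepsilon^2N$ of the steps $m_0+1,\dots,m$ are accepted. On $E_m$ we have $\mathbf X_m=\mathbf X_{m_0}+\sigma\sum_{j\in S}\mathbf Z_j$ for one of at most $2^{\varepsilon N}$ subsets $S$ of these steps with $|S|\ge\varepsilon^2N$. For each fixed $S$, this vector is Gaussian given $\mathcal F_{m_0}$, with $s\ge l\varepsilon$.

Apply Lemma 2.3 with $\mathbf r=\mathbf b_{\alpha_{n,m}}/l$ and $\theta=\pm\sqrt\varepsilon$, and sum over $S$ and the sign:

$$\mathbb E\exp\{\sqrt\varepsilon\,N|T_m|\mathbf 1_{E_m}/l\}\le1+2^{\varepsilon N+1}e^{(1+2d)\varepsilon N}.$$

By Jensen's inequality, $\mathbb E[|T_m|\mathbf 1_{E_m}]\le(2d+3)l\sqrt\varepsilon$.

For the remaining terms, use $|T_m|\le l\sqrt{\mathsf a_m}$, from (2.1). Since $E_m\in\mathcal F_m$,

$$\sum_m\mathbb E[\mathsf a_m\mathbf 1_{E_m^c}]=\mathbb E\sum_mA_{m+1}\mathbf 1_{E_m^c}\le\varepsilon^2N+1\le2\varepsilon^2N.$$

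The Cauchy–Schwarz inequality now gives $N^{-1}\sum_m\mathbb E[|T_m|\mathbf 1_{E_m^c}]\le\sqrt2\,l\varepsilon^{3/2}$. □

PROOF OF THEOREM 1.1. Tightness follows from Lemma 2.2. Pass to a further subsequence on which $(\bar Q^n,C^n)$ converges. By Skorokhod's representation, we may suppose that it converges almost surely.

For each outcome, let $b_t(x)$ be a version of $E_{\bar Q}[\beta_t\mid u_t=x]$ which is measurable in $(t,x)$. Lemma 2.2(iii) gives $\|b_t\|_f\le lJ(a_t)$ for almost every $t$. Itô's formula and Lemma 2.2(i) give, for almost every $t$,

$$\int\big(b_t\cdot\nabla F+\tfrac12l^2a_t\Delta F\big)f=0\qquad\text{for all }F\in C_c^\infty .$$

After an integration by parts, this is the divergence condition in (1.2). So $(a_t,b_t)$ is an admissible path, once it is modified on a null set of times.

Let $w$ be a continuous $[-1,1]^d$-valued function of the path $(u,D)$ up to time $t_0$, and let $t\ge t_0$. Apply Lemma 2.4 with $m_0=\lceil Nt\rceil$, taking $w_i$ to be the value of $w$ on the $i$th path. The sum $dN^{-1}\sum_mT_m$ is a function of $\bar Q^n$. We claim that it converges almost surely to

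$$\int_t^{t+\varepsilon}E_{\bar Q}\big[(w-E_{\bar Q}[w\mid\text{cell of }u_s])\cdot\beta_s\big]\,ds. \tag{2.3}$$

To see this, fix an outcome, and realize $\bar Q^n$ and $\bar Q$ by almost surely convergent paths $(u^n,D^n)\to(u,D)$ on an auxiliary probability space. The slopes of $D^n$ are bounded in $L^2$ of time and probability, on bounded time intervals, and their integrals converge. They therefore converge weakly in $L^2$ to $\beta$. The other factor in the sum is

$$w(u^n,D^n)-E[w(u^n,D^n)\mid\text{cell of }u^n_{[Ns]/N}].$$

It is bounded. It converges almost surely for each $s$, because every cell has positive $f$-measure and a null boundary. It thus converges strongly in $L^2$, and the claim follows.

By Fatou's lemma, the absolute value of (2.3) has expectation at most $dK\varepsilon^{3/2}$ for all small $\eta$. Let $\eta\to0$ through powers of 2. Martingale convergence replaces the cell of $u_s$ by $u_s$ itself. Moreover,

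$$E_{\bar Q}[(w-E_{\bar Q}[w\mid u_s])\cdot\beta_s]=E_{\bar Q}[w\cdot(\beta_s-b_s(u_s))].$$

A second use of Fatou's lemma gives

$$\mathbb E\Big|\int_t^{t+\varepsilon}E_{\bar Q}[w\cdot(\beta_s-b_s(u_s))]\,ds\Big|\le dK\varepsilon^{3/2}.$$

Divide any interval $[t_0,t_1]$ into pieces of length $\varepsilon$, add these bounds and let $\varepsilon\to0$. The integral over $[t_0,t_1]$ is then almost surely zero.

Using countably many $(w,t_0,t_1)$, we conclude that almost surely $\int_0^t(\beta_s-b_s(u_s))\,ds$ is a $\bar Q$-martingale. It is continuous and of finite variation, so it vanishes. Hence

$$u_t=u_0+\int_0^tb_s(u_s)\,ds+M_t.$$

By Lemma 2.2(ii), $M=\int l\sqrt{a_s}\,dB_s$ on an extension of the space. Thus $Q=P_{a,b}$.

For the last assertion, exchangeability gives $\mathbb E\prod_{i\le k}F_i(U^{n,i})=\mathbb E\prod_{i\le k}Q^n(F_i)+O(1/n)$ for bounded continuous $F_i$. □

## 3. Proof of Theorem 1.2.

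The natural rule accepts a proposal when its projection on the desired drift exceeds a threshold. This rule need not be invariant. We shall show that it becomes exactly invariant when a vanishing fraction of its moves is removed.

Throughout this section, $\mathbf X\sim\pi_n$ and $\mathbf Z\sim N(0,\mathrm{Id})$ are independent. For a vector field $v$ put $v(\mathbf x)=(v(x_1),\dots,v(x_n))$ and $\mathbf e_v(\mathbf x)=v(\mathbf x)/|v(\mathbf x)|$. If $v(\mathbf x)=0$, set $\mathbf e_v(\mathbf x)=N^{-1/2}(1,\dots,1)$. For $v\in L^2(f)$, the law of large numbers gives $\|v(\mathbf X)\|\to\|v\|_f$ in $L^2$.

A *stream matrix* is an antisymmetric $d\times d$ matrix $\Psi$ with entries in $C_c^\infty(\mathbb R^d)$. We write $(\operatorname{div}\Psi)_q=\sum_p\partial_p\Psi_{pq}$.

**LEMMA 3.1.** *Let $\mathcal S=\{\gamma\in L^2(f;\mathbb R^d):\operatorname{div}(f\gamma)=0\}$. Then $\rho$ is orthogonal to $\mathcal S$, and the fields $f^{-1}\operatorname{div}\Psi$ form a dense subspace of $\mathcal S$. In particular, $\mathcal S=\{0\}$ if $d=1$.*

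PROOF. Suppose that $F\in H^1_{\rm loc}$ and $\nabla F\in L^2(f)$. Truncating $F$, multiplying by a cutoff and mollifying shows that $\nabla F$ is an $L^2(f)$ limit of gradients of test functions. Hence $\nabla F\perp\mathcal S$. This applies to $F=\log f$.

The fields $f^{-1}\operatorname{div}\Psi$ lie in $\mathcal S$ by antisymmetry. If $\gamma\in\mathcal S$ is orthogonal to all of them, then its distributional curl vanishes. So $\gamma=\nabla F$ with $F\in H^1_{\rm loc}$, and therefore $\gamma=0$. □

The next lemma is a form of local asymptotic normality, which Durmus et al. (2017) also use in this setting.

**LEMMA 3.2.** *Let $f=\sum_Rf_R$ be a finite sum with $f_R\ge0$ and $\sqrt{f_R}\in H^1$, and let $\Lambda_R$ be $d\times d$ matrices. Put $v=f^{-1}\sum_R\Lambda_R^{\mathsf T}\nabla f_R$ and $H=\mathbf e_v(\mathbf X)\cdot\mathbf Z$. For fixed $t$ and $\theta=t/\sqrt N$,*

$$\prod_{i=1}^n\frac{\sum_Rf_R(X_i+\theta\Lambda_RZ_i)}{f(X_i)}-\exp\Big\{t\|v\|_fH-\frac12t^2\|v\|_f^2\Big\}\to0\quad\text{in }L^1 .$$

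PROOF. Let $\varphi_d$ be the standard normal density on $\mathbb R^d$, and consider the probability densities

$$p_\theta(x,z)=\varphi_d(z)\sum_Rf_R(x+\theta\Lambda_Rz).$$

Since $\sqrt{f_R}\in H^1$, the vector $(\sqrt{f_R}(x+\theta\Lambda_Rz))_R$ is differentiable at $\theta=0$ in $L^2(dx\,\varphi_d(z)dz)$. The Euclidean norm is Lipschitz, and smooth away from the origin. By dominated convergence, $\sqrt{p_\theta}$ is differentiable in $L^2$ at $0$, with score $v(x)\cdot z$.

For a family which is differentiable in quadratic mean, the log likelihood ratio of $n$ observations at $\theta=O(n^{-1/2})$ is $\theta$ times the sum of the scores, minus $n\theta^2/2$ times the Fisher information, plus $o_P(1)$ [van der Vaart (1998), Theorem 7.2]. This gives the stated convergence in probability.

Both terms are nonnegative with mean 1. The second has a fixed law, because $H$ is standard normal and independent of $\mathbf X$. Scheffé's argument therefore gives convergence in $L^1$. □

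Fix an integer $L\ge2$ and a nonzero $v\in L^2(f)$. Let $\mathbf x_0\sim\pi_n$ and $\mathbf x_j=\mathbf x_{j-1}+\sigma\mathbf Z^j$ for $j\le L$, with independent standard normal increments. Put

$$G_j=\mathbf e_v(\mathbf x_{j-1})\cdot\mathbf Z^j,\qquad\tilde G_j=\mathbf e_v(\mathbf x_0)\cdot\mathbf Z^j .$$

Both $G$ and $\tilde G$ are exactly standard normal in $\mathbb R^L$.

**LEMMA 3.3.** *Let $W$ be integrable for the standard normal law on $\mathbb R^L$, and put $W_j(t)=\mathbb E[W(G)\mid G_j=t]$. As $n\to\infty$, for each $j$:*

(i) *the total variation distance between the law of $\mathbf x_j$ and $\pi_n$ tends to $0$;*

(ii) *$W(G)-W(\tilde G)\to0$ in $L^1$;*

(iii) *$\mathbb E[W(G)\mid\mathbf x_{j-1},\mathbf x_j]-W_j(G_j)\to0$ in $L^1$.*

PROOF. For (i), use Lemma 3.2 with the single summand $f$, with $\Lambda=-\mathrm{Id}$ and $t=l\sqrt j$, and take expectations given $\mathbf X$. The first term becomes the density of $\mathbf x_j$ relative to $\pi_n$, and the second becomes 1.

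For (ii), let $v'$ be bounded and Lipschitz. Then $\|v'(\mathbf x_j)-v'(\mathbf x_0)\|\to0$ in probability. By (i), $\|(v-v')(\mathbf x_j)\|\to\|v-v'\|_f$ in probability. The last quantity can be made arbitrarily small, so $|\mathbf e_v(\mathbf x_j)-\mathbf e_v(\mathbf x_0)|\to0$ and $G-\tilde G\to0$ in probability. This proves (ii) for bounded Lipschitz $W$, and the general case follows by density.

Trigonometric polynomials are also dense in $L^1$ of the normal law. For (iii), it is therefore enough to show that, when $t\in\mathbb R^L$ and $t_j=0$,

$$\mathbb E[e^{\mathrm it\cdot G}\mid\mathbf x_{j-1},\mathbf x_j]\to e^{-|t|^2/2}\quad\text{in }L^1 .$$

Up to $o_P(1)$, we may replace $t\cdot G$ by $n^{-1/2}\sum_i\xi_i$, where

$$\xi_i=\frac{v(x_{0,i})\cdot\sum_kt_kZ^k_i}{\sqrt d\,\|v\|_f}.$$

These variables are i.i.d., with mean $0$, variance $|t|^2$ and a law which does not depend on $n$. Since $\mathbf Z^j$ is independent of $\mathbf x_{j-1}$ and the $\xi_i$ jointly, the conditional expectation becomes $\prod_i\psi_i$, with i.i.d. factors

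$$\psi_i=\mathbb E[e^{\mathrm i\xi_i/\sqrt n}\mid x_{j-1,i}].$$

The mean of this product tends to $e^{-|t|^2/2}$. As $|\psi_i|\le1$, its variance is at most $n\operatorname{Var}\psi_1$. Now $\sqrt n(e^{\mathrm i\xi_1/\sqrt n}-1)\to\mathrm i\xi_1$ in $L^2$, so it remains to check that $\mathbb E[\xi_1\mid x_{j-1,1}]\to0$ in $L^2$.

By approximation in $L^2(f)$, we may take $v$ bounded and continuous for this purpose. We may then replace $v(x_{0,1})$ by $v(x_{j-1,1})$. Translation is continuous in $L^1$, so the law of $(x_{j-1,1},Z_1^k)$ converges in total variation to $f\otimes\varphi_d$. Thus $\mathbb E[Z^k_1\mid x_{j-1,1}]\to0$ in $L^1$. These conditional expectations are bounded in $L^4$, so they also tend to $0$ in $L^2$. □

Let $\lambda(c)=\varphi(c)/\Phi(-c)=\mathbb E[H\mid H>c]$. Since $\lambda'(c)=1-\operatorname{Var}(H\mid H>c)\in(0,1)$, this function is strictly increasing, and its range is $(0,\infty)$. If $a=\Phi(-c)$, then $J(a)/a=\lambda(c)$. Hence $J(a)/a$ is strictly decreasing in $a$.

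**PROPOSITION 3.4.** *Let $v=\rho/2+f^{-1}\operatorname{div}\Psi$ for a stream matrix $\Psi$. Put $\mu=l\|v\|_f$, define $c$ by $\lambda(c)=\mu$, and let*

$$\alpha^\circ(\mathbf x,\mathbf y)=\mathbf 1\{\mathbf e_v(\mathbf x)\cdot(\mathbf y-\mathbf x)>\sigma c\}.$$

*There are symmetric invariant rules $\alpha_n\le\alpha^\circ$ with $\mathbb E(\alpha^\circ-\alpha_n)(\mathbf X,\mathbf X+\sigma\mathbf Z)\to0$.*

PROOF. Note that $\mu>0$, by Lemma 3.1. Call a finite measure on pairs $(\mathbf x,\mathbf y)$ a *circulation* if its two marginals agree. If $q$ is the proposal density, then a rule $\alpha$ is invariant exactly when $\pi_nq\alpha$ is a circulation.

Let $\mathfrak m^\circ=\pi_nq\alpha^\circ/\Phi(-c)$, which is a probability measure. It suffices to find circulations $\mathfrak m\le\mathfrak m^\circ$ whose mass tends to 1. Indeed, $\alpha^\circ\,d\mathfrak m/d\mathfrak m^\circ$ is then an invariant rule, and its average over permutations of the components has all the required properties.

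*Step 1: polygons.* Let $k\ge4$ be even. For $p<q\le d$ put $E_{pq}=e_pe_q^{\mathsf T}-e_qe_p^{\mathsf T}$, where the $e_p$ are the coordinate vectors. Let $R^\pm_{pq}$ act as the rotation $\exp(\pm2\pi E_{pq}/k)$ on the $(p,q)$ plane, and as $-\mathrm{Id}$ on its complement. Let $\mathcal R$ consist of these matrices and $-\mathrm{Id}$.

Each $R\in\mathcal R$ is orthogonal and satisfies $R^k=\mathrm{Id}$. Put $\Lambda_R=(\mathrm{Id}-R)^{-1}$. Then

$$\Lambda_{-\mathrm{Id}}=\tfrac12\mathrm{Id},\qquad\Lambda_{R^\pm_{pq}}=\tfrac12\mathrm{Id}\pm\tfrac12\cot(\pi/k)E_{pq}.$$

Define

$$f_{-\mathrm{Id}}=f/|\mathcal R|,\qquad f_{R^\pm_{pq}}=f/|\mathcal R|\pm\tan(\pi/k)\Psi_{pq}.$$

Fix $k$ so large that $f_R\ge f/(2|\mathcal R|)$ for every $R$. Then $\sqrt{f_R}\in H^1$ and $\sum_Rf_R=f$. Also,

$$\sum_R\nabla f_R\cdot\Lambda_Rz=\tfrac12\nabla f\cdot z+\sum_{p<q}\nabla\Psi_{pq}\cdot E_{pq}z=f\,v\cdot z. \tag{3.1}$$

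Let $\theta=\sigma\sqrt L$, where $L$ is chosen in Step 2. Draw $(R,\xi)$ with density $f_R(\xi)$ on $\mathcal R\times\mathbb R^d$, and independently draw $z\sim\varphi_d$. Form the closed polygon

$$y_j=\xi-\theta R^j\Lambda_Rz,\qquad j\in\mathbb Z/k\mathbb Z.$$

Replacing $z$ by $Rz$ shifts the index, so all the sides $(y_j,y_{j+1})$ have the same law. Moreover $y_1-y_0=\theta z$, and $(y_0,z)$ has density $\varphi_d(z)\sum_Rf_R(y_0+\theta\Lambda_Rz)$.

Taking $n$ independent copies gives a closed polygon in $\mathbb R^N$ whose $k$ sides have a common law $\nu$. By (3.1) and Lemma 3.2, the density of $\nu$ relative to the law of $(\mathbf x_0,\mathbf x_L)$ is

$$\exp(\mu\tilde S-L\mu^2/2)+o_{L^1}(1),\qquad\tilde S=\sum_j\tilde G_j. \tag{3.2}$$

*Step 2: paths of acceptable moves.* Fix $\delta>0$, and choose $r$ with $2k\Phi(-r)\le\delta$. The density $p(t)=\varphi(t)\mathbf 1\{t>c\}/\Phi(-c)$ has mean $\mu$. Let $p_L$ be its $L$-fold convolution. Let $\phi_L$ be the $N(L\mu,L)$ density multiplied by the indicator of $\{|s-L\mu|\le r\sqrt L\}$. For $g\in\mathbb R^L$, with $s=\sum_jg_j$, put

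$$W(g)=\frac{\phi_L(s)}{p_L(s)}\prod_{j=1}^L\frac{\mathbf 1\{g_j>c\}}{\Phi(-c)} .$$

For i.i.d. variables with bounded density and finite variance, the densities of the standardized sums converge uniformly to the normal density [Petrov (1975), Chapter VII]. Consequently, for large $L$, $p_L$ is positive on the support of $\phi_L$. On that support, $p_{L-1}(s-t)/p_L(s)$ is bounded for all $t$ by a constant $K_r$ independent of $L$, and it tends to 1 uniformly over $|t|\le L^{1/4}$.

Direct integration gives

$$W_j(t)=\frac{\mathbf 1\{t>c\}}{\Phi(-c)}\int\phi_L(s)\frac{p_{L-1}(s-t)}{p_L(s)}\,ds .$$

The integral is always at most $K_r$. Fix $L$ so large that it is at most $1+\delta$ for $c<t\le L^{1/4}$, and so that $kLK_r\Phi(-L^{1/4})/\Phi(-c)\le\delta$.

Let $\Gamma$ be the law of $(\mathbf x_0,\dots,\mathbf x_L)$ weighted by $W(G)$. Let $\Gamma_j$ be its marginal on $(\mathbf x_{j-1},\mathbf x_j)$, and $\Gamma_*$ its marginal on $(\mathbf x_0,\mathbf x_L)$. Write $|\cdot|$ for total mass. By Lemma 3.3(i) and (iii), as $n\to\infty$,

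$$|(\Gamma_j-(1+\delta)\mathfrak m^\circ)^+|\le\frac{\delta}{kL}+o(1). \tag{3.3}$$

Given $(\mathbf x_0,\mathbf x_L)$, the vector $\tilde G$ is standard normal conditioned on its sum. Therefore

$$\mathbb E[W(\tilde G)\mid\mathbf x_0,\mathbf x_L]=\exp(\mu\tilde S-L\mu^2/2)\,\mathbf 1\{|\tilde S-L\mu|\le r\sqrt L\}.$$

Comparing this with (3.2), and using Lemma 3.3(ii), we obtain

$$|(\nu-\Gamma_*)^+|\le2\Phi(-r)+o(1)\le\delta/k+o(1). \tag{3.4}$$

*Step 3: loops.* Draw the polygon of Step 1. Retain each side independently with probability $d(\nu\wedge\Gamma_*)/d\nu$, and discard the polygon unless every side is retained. Replace each side by a path drawn from $\Gamma$ conditioned on these endpoints.

This defines a measure on closed loops with $kL$ edges. By (3.4), its mass is at least $1-\delta-o(1)$. Its marginal on each of the $k$ paths is at most $\Gamma$. Hence its marginal $\mathfrak m_e$ on the $e$th edge satisfies the bound (3.3).

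Now weight each loop by the product, over $e$, of the density

$$\frac{d(\mathfrak m_e\wedge(1+\delta)\mathfrak m^\circ)}{d\mathfrak m_e}$$

evaluated at its $e$th edge. By (3.3), this removes mass at most $\delta+o(1)$. Afterwards, every edge marginal is at most $(1+\delta)\mathfrak m^\circ$.

Because the loops are closed, the average of the $kL$ edge marginals is a circulation. Dividing it by $1+\delta$ gives a circulation $\mathfrak m\le\mathfrak m^\circ$ of mass at least $(1-2\delta-o(1))/(1+\delta)$. Since $\delta$ was arbitrary, a diagonal choice completes the proof. □

PROOF OF THEOREM 1.2. We first show that for each admissible pair $(a,b)$ there are symmetric invariant rules $\alpha_n$ with

$$\mathbb E|a_{\alpha_n}(\mathbf X)-a|+\mathbb E\|\mathbf b_{\alpha_n}(\mathbf X)-b(\mathbf X)\|\to0. \tag{3.5}$$

By a diagonal argument, the pairs with this property form a closed set. If $a=0$, take $\alpha_n=0$. If $a>0$, multiplying $(a,b)$ by a constant slightly below 1 makes the inequality in (1.2) strict, since $J(a)/a$ is strictly decreasing. By Lemma 3.1, we may therefore assume that $b=l^2av$, with $v$ as in Proposition 3.4.

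The inequality in (1.2) now reads $\lambda(c)=\mu\le J(a)/a$. Hence $a\le\Phi(-c)$. For the threshold rule,

$$a_{\alpha^\circ}=\Phi(-c),\qquad\mathbf b_{\alpha^\circ}=l\sqrt N\varphi(c)\,\mathbf e_v=l^2\Phi(-c)\,\|v\|_f\sqrt N\,\mathbf e_v .$$

Since $v(\mathbf x)=\|v(\mathbf x)\|\sqrt N\mathbf e_v(\mathbf x)$, the rules $a\alpha^\circ/\Phi(-c)$ satisfy (3.5). For any two rules, the Cauchy–Schwarz inequality gives

$$\|\mathbf b_\alpha(\mathbf x)-\mathbf b_{\alpha'}(\mathbf x)\|^2\le l^2\,\mathbb E|\alpha-\alpha'|(\mathbf x,\mathbf x+\sigma\mathbf Z).$$

So (3.5) persists when $\alpha^\circ$ is replaced by the rules of Proposition 3.4. Multiplication by the constant $a/\Phi(-c)\le1$ preserves their invariance.

Next take an admissible path. The admissible pairs form a closed convex set. Averaging over short intervals therefore approximates the path, in $L^1_{\rm loc}$, by admissible step paths. Use (3.5) on each step and make a diagonal choice. We obtain algorithms, homogeneous if the path is constant, such that for every $T$,

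$$\int_0^T\mathbb E\big(|\mathsf a_{[Nt]}-a_t|+\|\mathbf b_{[Nt]}-b_t(\mathbf X_{[Nt]})\|\big)\,dt\to0 .$$

In particular, $C^n_t\to l^2\int_0^ta_s\,ds$ in probability.

Let $\bar Q$ be a limit point as in Lemma 2.2. For bounded continuous $b'(t,x)$, weak convergence and stationarity give

$$\mathbb E\,E_{\bar Q}\Big[1\wedge\Big|D_T-\int_0^Tb'(t,u_t)\,dt\Big|\Big]\le\int_0^T\!\!\int|b_t(x)-b'(t,x)|f(x)\,dx\,dt.$$

Let $b'$ approach $b$, and use Lemma 2.2(i). We find that $D_T=\int_0^Tb_t(u_t)\,dt$. Thus, almost surely, $u$ solves (1.3) under $\bar Q$. This proves that $P_{a,b}$ exists. By Proposition 2.1, it is the only limit point of $Q^n$. □

## 4. Proofs of the corollaries.

PROOF OF COROLLARY 1.3. When $d=1$, Lemma 3.1 forces $b_t=\frac12l^2a_t\rho$. By Proposition 2.1, $P_{a,b}$ is then the law of $V$ run with the deterministic clock $l^2\int_0^ta_s\,ds$. Hence the limit $Q$ in Theorem 1.1 is determined by $C$. For bounded continuous $F_1$ and $F_2$, exchangeability gives

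$$\mathbb E[F_1(U^n)F_2(C^n)]=\mathbb E[Q^n(F_1)F_2(C^n)]\to\mathbb E[Q(F_1)F_2(C)],$$

which is (i).

For (ii), apply Lemma 3.2 with the single summand $f$, with $\Lambda=\mathrm{Id}$ and $t=l$. Since $H$ is independent of $\mathbf X$, we get $a_{\alpha_n}(\mathbf X)\to h/l^2$ in $L^1$. By stationarity, $C^n_t\to ht$ in probability, and (i) applies. □

PROOF OF COROLLARY 1.4. With $a=\Phi(-c)$, the derivative of $\log(J(a)^2/a)$ with respect to $c$ is $\lambda(c)-2c$. This is strictly decreasing and vanishes at $c\approx0.612$, which gives $\hat a$ and $\kappa$.

Itô's formula shows that $\operatorname{div}(f\gamma)=0$. By Lemma 3.1, the left side of (1.4) is $\|b\|_f^2$. If (1.4) holds, then $(\hat a,b)$ is admissible for $l^2=h/\hat a$, and Theorem 1.2 applies.

Conversely, suppose that $U^n\Rightarrow U$, and let $(Q,C)$ be a limit point in Theorem 1.1. The law of $U$ is $\mathbb EQ$. Comparing quadratic variations shows that $C_t=ht$, so the limiting acceptance rate is $a=h/l^2$. For a bounded continuous vector field $w$, (1.2) and (1.3) give

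$$E_Q[w(u_0)\cdot(u_t-u_0)]\le t\,d\,\|w\|_f\,lJ(a).$$

Take expectations, divide by $t$ and let $t\downarrow0$. The left side tends to $\int(w\cdot b)f$. Hence

$$\|b\|_f^2\le l^2J(a)^2=hJ(a)^2/a\le\kappa h,$$

and equality throughout forces $a=\hat a$. □

PROOF OF COROLLARY 1.5. (i) Admissibility with $\gamma=0$ gives $l^2a_t\le4\kappa/I$. So the clock in Corollary 1.3 is $4\kappa/I$-Lipschitz.

Since $V$ is reversible, $\mathbb E[V_0V_t]=\int e^{-st}\nu(ds)$ for a probability measure $\nu$ on $[0,\infty)$. Its mean is $\lim_{t\downarrow0}\mathbb E(V_t-V_0)^2/(2t)=1/2$. By Jensen's inequality, $\mathbb E[V_0V_t]\ge e^{-t/2}$. Independence of $V$ and $C$ now gives

$$\mathbb E[U_sU_t]\ge e^{-2\kappa|t-s|/I},$$

and integration yields $\mathcal T(U)\ge I/\kappa$.

(ii) Let $f=f_0\otimes f_0$. Put

$$h=\frac{4\kappa\delta}I,\qquad\varepsilon^2=\frac{(1-\delta)\kappa h}{\mathbb E_{f_0}[\tau^2]},\qquad\gamma(x,y)=\varepsilon\,\big(-\tau(x)y,\ \tau(y)x\big).$$

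Since $(\tau f_0)'(x)=-xf_0(x)$, we have $\operatorname{div}(f\gamma)=0$. Also $\|\gamma\|_f^2=\varepsilon^2\mathbb E_{f_0}[\tau^2]$, so (1.4) holds with equality. By Theorem 1.2, the diffusion $U=(X,Y)$ with speed $h$ and drift $h\rho/2+\gamma$ is a limit of homogeneous algorithms.

Write $P_\gamma$ for its law on $[0,T]$. The drifts are continuous, so Girsanov's formula applies [Liptser and Shiryaev (2001), Theorem 7.7]. Using $\operatorname{div}\gamma=-\gamma\cdot\rho$, it takes the form

$$\frac{dP_\gamma}{dP_0}=\exp\Big\{\frac1h\int_0^T\gamma(U_t)\circ dU_t-\frac1{2h}\int_0^T|\gamma(U_t)|^2dt\Big\}.$$

The law $P_0$ is reversible, and the Stratonovich integral changes sign under time reversal. The reversed process therefore has law $P_{-\gamma}$.

We now use forward and backward martingales, as in Lyons and Zheng (1988). Let $F'=1/\tau$. Then $F$ is Lipschitz, so it lies in $L^2(f_0)$. Apply Itô's formula to $F(Y)$ in both directions of time, and subtract. The terms containing $F''$ and $\rho$ cancel, leaving

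$$\varepsilon\int_0^TX_t\,dt=F(Y_T)-F(Y_0)-\tfrac12(M_T-M_T^*).$$

Here $M_T$ and $M^*_T$ are stochastic integrals, each with second moment $hT\,\mathbb E_{f_0}[\tau^{-2}]$. The same argument applies to $\int_0^TY_t\,dt$. Hence

$$\mathcal T(U)\le\frac{h\,\mathbb E_{f_0}[\tau^{-2}]}{\varepsilon^2}=\frac\Theta{(1-\delta)\kappa}.\qquad\square$$

## 5. Extensions.

Two examples show how far Theorem 1.1 can be taken. In both, $d=1$ and $\alpha_{\rm M}$ is the Metropolis rule.

1. Symmetry cannot be omitted. The rule $\alpha_{\rm M}(\mathbf x,\mathbf y)\mathbf 1\{x_1y_1>0\}$ is reversible. Its first component never changes sign, although proposals continue to be accepted.

2. Mixtures occur even for homogeneous reversible algorithms. Let $S_n$ be the set on which $\sum_i\arctan x_i$ exceeds its median, and use the rule $\alpha_{\rm M}(\mathbf x,\mathbf y)\mathbf 1\{\mathbf x,\mathbf y\in S_n\}$. With probability $1/2$ the chain never moves. A proposal changes the sum by $O_P(1)$, while the sum is asymptotically normal on the scale $\sqrt n$. The mean acceptance rate therefore tends to $\Phi(-l\sqrt I/2)>0$, and every limiting clock is random.

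Several questions remain open. The rules of Section 3 depend on $f$ and are defined through Radon–Nikodym derivatives, and we have not shown that they can be evaluated cheaply. Corollary 1.5, like the classical theory, compares limiting processes, so $n\to\infty$ is taken before $T\to\infty$. It concerns the mean only, and we have not found the point of the ellipsoid (1.4) which is best for a general function or for the spectral gap. Finally, Lemma 2.4 uses the fact that a rule sees only the current state and the proposal. Rules with memory are not covered.
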